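\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hb}{\overline{\C^+}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{\LARGE\bf Every Definite Collocated Second-Order System Has the Transfer Function of a Mass-Spring-Damper Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which transfer functions belong to finite chains of positive masses joined by positive springs and dampers. They are exactly the transfer functions of collocated second-order systems with positive definite mass, damping and stiffness matrices, and they are characterized by a strict negative imaginary condition. This is a damped counterpart of the theorem of Stieltjes on undamped chains. It holds for any number of inputs, with positive definite matrices as chain parameters when there are several. In circuit terms, every proper stable rational admittance whose real part is uniformly positive on the imaginary axis belongs to a transformerless RLC ladder. The number of masses needed for exact realization is unbounded, even for systems with two degrees of freedom. For model reduction, we show that a chain of $\nu$ masses can match $2\nu$ moments of any such second-order system, at arbitrary nonzero points of the closed right half-plane that are closed under conjugation. On any bounded frequency band away from zero, explicit interpolation points give a relative error bound that decays exponentially in $\nu$ and does not depend on the dimension of the system.
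\end{abstract}

\section{Introduction}

Linear models of vibrating structures, with forces applied and displacements measured at the same places, have the form
\begin{equation}\label{sys}
\bm\Sigma:\quad M\ddot x+D\dot x+Kx=Bu,\qquad y=B^\top x,
\end{equation}
where $x(t)\in\R^n$ and $u(t),y(t)\in\R^p$. We call $\bm\Sigma$ \emph{definite} if $M,D,K$ are symmetric positive definite and $\rank B=p$. Its transfer function is
\[
W(s)=B^\top(Ms^2+Ds+K)^{-1}B .
\]

Structure-preserving model reduction looks for a small model that can still be read as a mechanical system. Second-order Krylov methods \cite{BaiSu} keep the form \eqref{sys}. Positive real balancing keeps $M,K>0$, although the reduced damping matrix may be indefinite \cite{DRV}. Cheng and Ionescu \cite{CI} extend time-domain moment matching \cite{Astolfi} to second-order systems and give physical interpretability as the reason for keeping the structure. They obtain passive models by Galerkin projection, and models matching two sets of moments by oblique projection, with no guarantee of stability in the latter case. Their test system is a row of masses joined by springs and dampers, whereas their reduced matrices are in general dense.

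This raises a question that definiteness alone does not answer. Can a reduced model be built again as a row of masses, springs and dampers, all of them positive? More generally, which responses do such chains have?

Without damping the answer is classical. Every undamped structure with one collocated input and output is equivalent to a mass-spring chain, whose parameters are the coefficients of a Stieltjes continued fraction \cite{Stieltjes,GK}. The case of a single damper at one end is treated in \cite{Veselic}. Once damping is distributed along the chain, positivity becomes the difficulty. Ram and Elhay \cite{RamElhay} construct tridiagonal quadratic pencils from two spectra, but these pencils need not be physically realizable; see also \cite{Gladwell}. The ladder models of lossy media in \cite{BDZ} may contain negative resistors even when they are passive. A parameter count shows that this cannot be avoided at a fixed dimension. For $p=1$, a chain of $\nu$ masses has $3\nu$ parameters, while the transfer function of a system \eqref{sys} of dimension $\nu$ has $4\nu-1$.

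The general synthesis results that we know of give up finiteness or the chain topology. A passive response can be represented by a lossless semi-infinite string, see, e.g., \cite{ZDGCR}. The Bott--Duffin procedure \cite{BottDuffin} realizes every positive real function without transformers. Its networks branch repeatedly and use ungrounded capacitors, whose mechanical counterparts are inerters rather than masses \cite{Smith,Hughes}. Elastodynamic networks of unrestricted topology are characterized under Rayleigh damping in \cite{GG}. To our knowledge, the transfer functions of finite damped chains have not been characterized before.

\paragraph*{Contributions}
Our main result, Theorem~\ref{thm:main}, states that every definite system has exactly the transfer function of a finite chain with positive parameters. No proportionality of the damping and no genericity is assumed. For $p>1$ the chain parameters are positive definite $p\times p$ matrices. Thus the chain topology restricts the order of a realization, but not the moments, poles or zeros that a definite system can have. The restriction on the order is real: Proposition~\ref{pro:unbounded} shows that the length of the chain cannot be bounded in terms of $n$.

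If interpolation suffices, short chains exist. Theorem~\ref{thm:mm} gives a chain of $\nu$ masses that matches $2\nu$ moments of a definite system at prescribed nonzero, conjugation-closed points of the closed right half-plane. For $p=1$ this is the moment count of the two-sided models in \cite{CI}. The model is now stable, passive and a chain, and it has an a priori relative error bound on bounded frequency bands away from zero.

Section~\ref{sec:prel} introduces chains and the step that removes one cell from a given response. Section~\ref{sec:real} contains the realization theorem, and Section~\ref{sec:mm} treats moment matching. Examples follow in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:concl}. The longer proofs are collected in the Appendices.

\paragraph*{Notation}
$\C^+$ and $\C^-$ are the open right and left half-planes, and $\Hb$ is the closure of $\C^+$ in the Riemann sphere, so $\infty\in\Hb$. For a square matrix, $\re X=(X+X^*)/2$ and $\im X=(X-X^*)/(2\ii)$. For symmetric $X$ these are the entrywise real and imaginary parts. Inequalities between Hermitian matrices refer to definiteness, and scalars stand for multiples of $I$. Rational matrices have real coefficients. They are \emph{stable} if all their finite poles lie in $\C^-$.

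\section{Preliminaries}\label{sec:prel}

\subsection{Chains and Negative Imaginary Functions}

\begin{defn}
A \emph{chain} of $\nu$ masses is a system
\[
m_j\ddot x_j=f_{j-1}-f_j,\qquad
f_j=\Big(c_j\frac{\dd}{\dd t}+k_j\Big)(x_j-x_{j+1}),
\]
for $j=1,\dots,\nu$, with $f_0=u$, $x_{\nu+1}=0$ and $y=x_1$. The matrices $m_j,c_j,k_j\in\R^{p\times p}$ are symmetric positive definite.
\end{defn}

Only the last mass is attached to the wall. For $p=1$ this is the topology of the example in \cite{CI}. A chain is a definite system. Writing $f_j=E_j(s)x_j$ in the Laplace domain gives the continued fraction $W^{-1}=m_1s^2+E_1$, where
\begin{equation}\label{cf}
\begin{split}
E_j^{-1}&=(c_js+k_j)^{-1}+(m_{j+1}s^2+E_{j+1})^{-1},\quad j<\nu,\\
E_\nu&=c_\nu s+k_\nu .
\end{split}
\end{equation}

We use a strict version of the negative imaginary property of \cite{LP}.

\begin{defn}
$\mathcal N_p$ is the set of stable symmetric rational $p\times p$ matrices $W$ such that $W(0)>0$, $s^2W(s)$ has a positive definite limit at infinity, and, for some $\epsilon>0$,
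\begin{equation}\label{ni}
-\im W(\ii\omega)\ge\frac{\epsilon\,\omega}{(1+\omega^2)^2}\quad\text{for all }\omega\ge0 .
\end{equation}
\end{defn}

\begin{defn}
A \emph{load} is a symmetric rational matrix $E(s)=k+sY(s)$, where $k\ge0$ is constant, $Y$ is proper and stable, and $\re Y(\ii\omega)>0$ for all $\omega\in\R\cup\{\infty\}$. We write
\[
c=Y(\infty)>0,\qquad F(s)=E(s)-cs .
\]
The \emph{degree} $\deg E$ is the McMillan degree of the proper matrix $F$. The characteristic polynomial of a minimal realization of $F$ is denoted by $d_E$.
\end{defn}

A load of degree zero is a single link $cs+k$.

\begin{lem}\label{lem:load}
The transfer function of a definite system belongs to $\mathcal N_p$. If $W\in\mathcal N_p$, then $W^{-1}=m_1s^2+E$, where $m_1>0$ and $E$ is a load with $E(0)>0$.
\end{lem}

\begin{proof}
For a definite system, $P(s)=Ms^2+Ds+K$ is invertible for $\re s\ge0$, since $\re(P(s)/s)>0$ for $s\ne0$ and $K>0$. On the imaginary axis, $-\im W=\omega B^\top P^{-*}DP^{-1}B$ and $\|P\|=O(1+\omega^2)$, which gives \eqref{ni}. The other conditions are clear.

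Let $W\in\mathcal N_p$. Then $sW$ is analytic on $\Hb$, and $\re(sW)>0$ at $s=\ii\omega\ne0$. By the minimum principle, $\re(sW)>0$ in $\C^+$. Since also $W(0)>0$, the inverse $W^{-1}$ is stable. Write it as $m_1s^2+E$ with $m_1>0$ and $E=O(s)$ at infinity. On the imaginary axis, $\im E=W^{-1}(-\im W)W^{-*}$ and $\|W\|=O((1+\omega^2)^{-1})$. Hence $\re Y(\ii\omega)=\im E(\ii\omega)/\omega$ is uniformly positive by \eqref{ni}.
\end{proof}

\subsection{Extraction of One Cell}

In \eqref{cf}, the first damper is determined by the behavior of the load at infinity, but the first spring is free. For a load $E$ and a real symmetric $\kappa$, put
\[
L(s)=cs+\kappa,\qquad G(s)=L(s)-E(s)=\kappa-F(s).
\]
Suppose that
\begin{equation}\label{A1}
G(0)>0\quad\text{and}\quad\det G(s)\ne0\ \text{ for all } s\in\Hb .
\end{equation}
Write $G^{-1}=\Gamma+\Delta(s)$ with $\Gamma=G(\infty)^{-1}$, and define
\begin{equation}\label{step}
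m=c\Gamma c,\qquad E_+=LG^{-1}L-L-ms^2 .
\end{equation}
Expanding \eqref{step} gives $E_+=k_++sY_+$ with
\begin{align}
k_+&=k+kG(0)^{-1}k,\label{kplus}\\
Y_+&=c\Gamma\kappa+\kappa\Gamma c-c+s\,c\Delta c+c\Delta\kappa+\kappa\Delta c\nonumber\\
&\quad+\kappa\,\frac{\Delta-\Delta(0)}{s}\,\kappa .\label{Yplus}
\end{align}
Thus $Y_+$ is proper, stable and symmetric, and $k_+\ge0$ has the same kernel as $k$. We call $\kappa$, and the step $E\mapsto E_+$, \emph{admissible} if \eqref{A1} holds and $E_+$ is a load.

\begin{lem}\label{lem:step}
Let $E$ be a load and assume \eqref{A1}.
\begin{enumerate}
\item $\kappa>0$, $m>0$, and $E^{-1}=L^{-1}+(ms^2+E_+)^{-1}$.
\item If $\kappa$ is admissible, then $\deg E_+\le\deg E$. In case of equality, $d_{E_+}=d_E\det(\Gamma G)$.
\item If $\kappa=tc$ is admissible, $E$ is analytic at $-t$ and $\det E(-t)=0$, then $\deg E_+<\deg E$.
\item Let $\kappa$ be admissible. Consider loads $k_j+sY_j$ and real symmetric $\kappa_j$ such that $k_j\to k$, $\kappa_j\to\kappa$, and $Y_j\to Y$ uniformly on a neighborhood of $\Hb$. Then $\kappa_j$ is admissible for $k_j+sY_j$ for all large $j$.
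\end{enumerate}
\end{lem}

See Appendix~\ref{app:step} for the proof.

A congruence $E\mapsto T^\top ET$, with $T$ real and invertible, preserves loads, degrees and $d_E$. It also preserves the existence of an expansion \eqref{cf}. A \emph{descendant} of $E$ is a load obtained from $E$ by finitely many admissible steps and congruences. A load is \emph{normalized} if $c=I$. It then has the form
\[
E=k+s(I+g)
\]
with $g$ strictly proper, and we identify it with the pair $(k,g)$.

\section{Realization of Second-Order Systems by Chains}\label{sec:real}

\subsection{The Transfer Functions of Chains}

\begin{thm}\label{thm:main}
For a rational $p\times p$ matrix $W$, the following are equivalent.
\begin{enumerate}
\item $W$ is the transfer function of a chain.
\item $W$ is the transfer function of a definite system \eqref{sys}.
\item $W\in\mathcal N_p$.
\end{enumerate}
\end{thm}

By Lemma~\ref{lem:load}, it remains to show that 3) implies 1), and this follows from the next result.

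\begin{thm}\label{thm:load}
Every load $E$ has a finite expansion \eqref{cf} with $E_1=E$ in which all $m_j$, all $c_j$ and $k_1,\dots,k_{\nu-1}$ are positive definite, $k_\nu\ge0$, and $\rank k_\nu=\rank E(0)$.
\end{thm}

We record three consequences before giving the proof. The first applies to the passive Galerkin models of \cite{CI}, with displacement taken as the output.

\begin{cor}
Let $\bm\Sigma$ be definite, and let the real matrices $\Pi$ and $\Pi^\top B$ have full column rank. Then the reduced model $(\Pi^\top M\Pi,\Pi^\top D\Pi,\Pi^\top K\Pi,\Pi^\top B)$ has the transfer function of a chain.
\end{cor}

The second is condition \eqref{ni} written out for $p=1$. It decides which poles and zeros the transfer function of a chain can have.

\begin{cor}
Let $q$ and $r$ be monic real Hurwitz polynomials of degrees $N$ and $N-2$. Then $r/q$ is the transfer function of a chain if and only if the polynomial $\im[q(\ii\omega)r(-\ii\omega)]/\omega$ has degree $2N-4$ and is positive on $\R$.
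\end{cor}

The third is Theorem~\ref{thm:load} for $E=sY$, read through the force--current analogy.

\begin{cor}
Let $Y$ be a proper stable rational function with $\re Y(\ii\omega)>0$ for all $\omega\in\R\cup\{\infty\}$. Then $Y$ is the admittance of a finite ladder of positive elements, without transformers. Each series arm is a resistor in parallel with an inductor, each shunt arm is a grounded capacitor, and the ladder ends in a resistor.
\end{cor}

\subsection{Lowering the Degree of a Load}

By Lemma~\ref{lem:step}, the degree drops when a link is placed at a real zero of the load. A given load may have no real zero at which the step is admissible, so one has to be created. We first drive the load toward a pure damper. There the steps act almost linearly, which lets us isolate one mode and set its phase. A single step with a very soft spring then restores this mode to finite size, in a form that has the required zero.

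\begin{lem}\label{lem:contract}
For every load $E$ there are $a>0$, $r\in(0,1)$ and normalized descendants $(k_j,g_j)$ such that $k_j\to0$, and the $g_j$ are analytic and tend to zero uniformly on $\{|s+a|\ge ar\}$.
\end{lem}

The proof, in Appendix~\ref{app:contract}, identifies the steps with $\kappa=ac$ with coefficient stripping for a block Jacobi matrix. It uses the step-by-step sum rule of Killip and Simon \cite{KS,DKS} and the known connection between analyticity and decay of Jacobi parameters \cite{Geronimo,Kozhan}. We derive what is needed from both.

Fix $E$, $a$ and $r$ as in Lemma~\ref{lem:contract}, choose $r'\in(r,1)$, and let
\[
\Omega=\{|s+a|<ar'\},\qquad U=(\C\cup\{\infty\})\setminus\Omega .
\]
Then $U$ is a compact neighborhood of $\Hb$. Let $\cB$ be the real Banach algebra of $p\times p$ functions that are continuous on $U$, analytic in its interior, and real on the real axis, with the supremum norm. Let $\cB_0$ be the subspace of functions vanishing at infinity. The operator
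\[
\cS g=sg-\lim_{s\to\infty}sg(s)
\]
is bounded on $\cB_0$, with bounded inverse $\cS^{-1}g=(g-g(0))/s$.

\begin{lem}\label{lem:local}
Fix $b>0$. For a normalized load $(k,g)$ with $g\in\cB_0$ and $\|k\|+\|g\|$ sufficiently small, $\kappa=bI$ is admissible. The normalized successor $(k',g')$ has $g'\in\cB_0$ and satisfies
\begin{align}
g'&=(I+\cS/b)^2g+O\big((\|k\|+\|g\|)\|g\|\big),\label{loc1}\\
\|k'\|&\le\big(1+O(\|g\|)\big)\|k\| .\label{loc2}
\end{align}
Here $E_+$ is normalized by the congruence with $Y_+(\infty)^{-1/2}$.
\end{lem}

We next collect the directions in which descendants approach the damper. Let $\cT$ be the set of $\gamma\in\cB_0$ for which there are normalized descendants $(k_j,g_j)$ of $E$ and positive numbers $\epsilon_j\to0$ with
\begin{equation}\label{cone}
g_j/\epsilon_j\to\gamma\ \text{ in }\cB_0,\qquad k_j/\sqrt{\epsilon_j}\to0 .
\end{equation}
A \emph{modal set} is a set $\cF$ of scalar functions of one of two kinds:
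\begin{itemize}
\item all real strictly proper functions with denominator $(s-\lambda)(s-\bar\lambda)$, for a fixed nonreal $\lambda\in\Omega$;
\item all positive multiples of $1/(s-\lambda)$, or all negative multiples of it, for a fixed real $\lambda\in\Omega$.
\end{itemize}

\begin{lem}\label{lem:cone}
Suppose that all descendants of $E$ have the same degree $N>0$. Then there are a unit vector $e\in\R^p$ and a modal set $\cF$ such that $\cF\subseteq\{e^\top(\cS\gamma)e:\gamma\in\cT\}$.
\end{lem}

\begin{lem}\label{lem:amplify}
Let $\gamma\in\cT$, let $e\in\R^p$ be a unit vector, and put $\varphi=e^\top(\cS\gamma)e$. If $s(1+s\varphi)$ is a scalar load, then $E$ has descendants $k_j+sY_j$ with $k_j\to0$ and $Y_j\to I+s\varphi\,ee^\top$ in $\cB$.
\end{lem}

\begin{lem}\label{lem:target}
For every modal set $\cF$ there are $\varphi\in\cF$ and $t>0$ such that $s(1+s\varphi)$ is a scalar load with a simple zero at $-t\notin\overline\Omega$, and $\kappa=tc$ is admissible for this load.
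\end{lem}

Lemmas~\ref{lem:local}--\ref{lem:target} are proved in Appendices~\ref{app:local}--\ref{app:target}.

\begin{proof}[Proof of Theorem~\ref{thm:load}]
The statement is trivial for degree zero. By Lemma~\ref{lem:step}.1 and \eqref{kplus}, it holds for $E$ if it holds for some descendant of $E$. By induction, it suffices to show that a load $E$ of degree $N>0$ has a descendant of smaller degree.

Suppose it has none. By Lemma~\ref{lem:step}.2, all descendants then have degree $N$. Take $e$ and $\cF$ from Lemma~\ref{lem:cone}, and $\varphi$ and $t$ from Lemma~\ref{lem:target}. Lemma~\ref{lem:amplify} provides descendants $E_j=k_j+sY_j$ with $k_j\to0$ and $Y_j\to Y_\star:=I+s\varphi\,ee^\top$ uniformly on $U$.

The limit $E_\star=sY_\star$ is the orthogonal sum of $s(1+s\varphi)$ and $sI_{p-1}$. The step with $\kappa=tI$ maps $sI$ to itself, so $tY_\star(\infty)$ is admissible for $E_\star$. Moreover, $\det E_\star$ changes sign at the interior point $-t$ of $U$. For large $j$, therefore, $\det E_j$ has a real zero $-t_j\to-t$ at which $E_j$ is analytic. By Lemma~\ref{lem:step}.4, $t_jY_j(\infty)$ is admissible for $E_j$ for large $j$. By Lemma~\ref{lem:step}.3, this step lowers the degree, which is a contradiction.
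\end{proof}

\subsection{The Length of the Chain}

An undamped system with $p=1$ and $n$ degrees of freedom needs at most $n$ masses. With damping there is no bound of this kind.

\begin{pro}\label{pro:unbounded}
For $\eta>0$, consider the definite system with $M=I_2$ and
\[
D=\begin{bmatrix}1+\eta&-1\\-1&1+\eta\end{bmatrix},\quad
K=\begin{bmatrix}2&0\\0&1\end{bmatrix},\quad
B=\begin{bmatrix}1\\0\end{bmatrix}.
\]
The least number of masses in a chain with the same transfer function tends to infinity as $\eta\to0$.
\end{pro}

The proof is in Appendix~\ref{app:unbounded}.

\section{Two-Sided Moment Matching by Chains}\label{sec:mm}

We now prescribe the number of masses. A model $\widehat W$ \emph{matches the moments} of $W$ at a list $s_1,\dots,s_{2\nu}$ if $W-\widehat W$ vanishes at each $s_i$ at least to the order of its multiplicity in the list. For $p>1$ this concerns the full matrix, not only tangential directions.

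For a definite system, choose $h>0$ with
\begin{equation}\label{h}
D-hK>0 ,
\end{equation}
which holds for all small $h$. Put $\zeta(s)=s/\sqrt{1+hs}$, with the principal square root. If $\re s\ge0$ and $s\ne0$, then $\re\zeta(s)>0$.

\begin{thm}\label{thm:mm}
Let $\bm\Sigma$ be definite and let $h>0$ satisfy \eqref{h}. Let $s_1,\dots,s_{2\nu}\in\C\setminus\{0\}$ satisfy $\re s_i\ge0$ and be closed under conjugation, counting multiplicities. Then there is a chain of $\nu$ masses, with $c_j=hk_j$, whose transfer function $\widehat W$ has the following properties.
\begin{enumerate}
\item $\widehat W$ matches the moments of $W$ at $s_1,\dots,s_{2\nu}$.
\item For $\re s\ge0$ and $s\ne0$, put
\[
\beta(s)=\prod_{i=1}^{2\nu}\left|\frac{\zeta(s)-\zeta(s_i)}{\zeta(s)+\overline{\zeta(s_i)}}\right| .
\]
Whenever $\beta(s)<1/2$,
\begin{equation}\label{err}
\|W(s)-\widehat W(s)\|\le\frac{4\beta(s)}{1-2\beta(s)}\,\|W(s)\| .
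\end{equation}
\end{enumerate}
\end{thm}

Appendix~\ref{app:mm} contains the proof. The variable $\zeta^2$ is standard for proportionally damped systems, see, e.g., \cite{PGB}. The point here is that the inequality \eqref{h} alone makes $(1+hs)W(s)$ a Stieltjes function of $\zeta^2$. The interpolant then comes from block Gauss quadrature \cite{GM}, and \eqref{err} is a matrix relative of the known Blaschke product bounds for Markov functions \cite{BBL}.

\begin{cor}\label{cor:band}
Let $\bm\Sigma$ be definite, let $h>0$ satisfy \eqref{h}, and let $0<\omega_-<\omega_+<\infty$. Put
\[
\ell=1+\frac{2}{h\omega_-}+2\ln\frac{\omega_+}{\omega_-}.
\]
For $\nu\ge2\ell$ there are frequencies $\omega_1,\dots,\omega_\nu$, depending only on $h$, $\omega_\pm$ and $\nu$, such that the chain of Theorem~\ref{thm:mm} for the points $\pm\ii\omega_i$ satisfies
\[
\|W(\ii\omega)-\widehat W(\ii\omega)\|\le16\cdot2^{-\nu/\ell}\,\|W(\ii\omega)\|
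\]
for all $\omega\in[\omega_-,\omega_+]$.
\end{cor}

\begin{proof}
Give $\C^+$ the hyperbolic metric $|\dd\zeta|/\re\zeta$. Each factor of $\beta(s)$ equals $\tanh(d/2)$, where $d$ is the distance from $\zeta(s)$ to $\zeta(s_i)$. Along the curve $\zeta(\ii\omega)$ we have $|\dd\zeta/\zeta|\le\dd\omega/\omega$ and
\[
\frac{\re\zeta}{|\zeta|}=\sin\frac{\arctan h\omega}{2}\ge\frac{h\omega}{2(1+h\omega)} .
\]
Hence the image of the band has length at most $\ell$. Cut it into $\nu$ arcs of equal length, and let the $\zeta(\ii\omega_i)$ be their midpoints. Every point of the image is within distance one of at least $\lfloor\nu/\ell\rfloor$ midpoints. Thus $\beta\le2^{-\lfloor\nu/\ell\rfloor}\le1/4$ on the band, and \eqref{err} gives the claim.
\end{proof}

\begin{rem}
The number $h\omega_-/2$ is the damping ratio that the damping matrix $hK$ produces at the lower band edge. The original system enters the bound only through $h$.
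\end{rem}

\section{Example}\label{sec:ex}

Consider the definite system with $M=I_2$ and
\[
D=\begin{bmatrix}1&0\\0&9\end{bmatrix},\quad
K=\begin{bmatrix}1&-2\\-2&10\end{bmatrix},\quad
B=\begin{bmatrix}1\\0\end{bmatrix},
\]
whose damping is not proportional. With $q=s^2+9s+10$, we have $W^{-1}=s^2+E_1$, where
\[
E_1=s+1-\frac4q=\frac{(s+2)(s^2+8s+3)}{s^2+9s+10}.
\]

No chain of two masses has this transfer function. In such a chain, $G=\kappa-1+4/q$ would be $(s+\kappa)^2$ divided by a quadratic. The polynomial $(\kappa-1)q+4$ would then have a double root at $-\kappa$. This forces $\kappa=9/2$, but the polynomial does not vanish at $-9/2$.

Here suitable real zeros are present from the start. The step at the zero $-2$ gives $m_2=1$ and
\[
E_2=\frac{(3s+1)(s+6)}{s+7}.
\]
The step at the zero $-6$ gives
\[
E_2^{-1}-\frac1{3s+18}=\frac{20}{9s^2+57s+18}.
\]
Thus $W$ is the transfer function of the chain of three masses with
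\begin{align*}
(m_1,c_1,k_1)&=(1,\ 1,\ 2),\\
(m_2,c_2,k_2)&=(1,\ 3,\ 18),\\
(m_3,c_3,k_3)&=(9/20,\ 57/20,\ 9/10).
\end{align*}
As a check, $\sum_j1/k_j=5/3=W(0)$. The chain has six eigenvalues. Two of them, $-2$ and $-6$, cancel in $W$.

\section{Conclusion}\label{sec:concl}

Finite mass-spring-damper chains and definite collocated second-order systems have the same transfer functions, namely the class $\mathcal N_p$. Exact realization may need arbitrarily many masses at a fixed order. By contrast, $\nu$ masses suffice to match $2\nu$ moments at nonzero, conjugation-closed points of the closed right half-plane.

The proof of Theorem~\ref{thm:main} uses limits and gives no numerical bound on the length of the chain. A bound in terms of the order, the pole locations and the margin in \eqref{ni} remains to be found. We have also not characterized the responses of chains in which some dampers vanish.

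\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}

We have $\kappa=G(0)+k>0$. On $[0,\infty]$ the matrix $G$ is real, symmetric and invertible, so $\Gamma>0$ and $m>0$. Also $ms^2+E_+=LG^{-1}E$, whose inverse is $E^{-1}(L-E)L^{-1}$. This proves 1).

Let $F=F(\infty)+\mathsf C(sI-\mathsf A)^{-1}\mathsf B$ be minimal, and put $\mathsf A_+=\mathsf A+\mathsf B\Gamma\mathsf C$. Then
\[
\Delta=\Gamma\mathsf C(sI-\mathsf A_+)^{-1}\mathsf B\Gamma,\qquad
\det(sI-\mathsf A_+)=d_E\det(\Gamma G).
\]
The strictly proper part of $E_+$ is that of $L\Delta L$, namely
\[
(c\Gamma\mathsf C\mathsf A_++\kappa\Gamma\mathsf C)(sI-\mathsf A_+)^{-1}(\mathsf A_+\mathsf B\Gamma c+\mathsf B\Gamma\kappa).
\]
This proves 2).

Under the assumptions of 3), $G(-t)=-E(-t)$ is singular, so $-t$ is an eigenvalue of $\mathsf A_+$. The input matrix above equals $(\mathsf A_++tI)\mathsf B\Gamma c$. The realization is therefore uncontrollable, and the degree drops.

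In 4), the matrices $G_j=\kappa_j-k_j-s(Y_j-Y_j(\infty))$ converge to $G$ uniformly on a neighborhood of $\Hb$, by the maximum principle near infinity. So they satisfy \eqref{A1} for large $j$, and their inverses converge uniformly on a smaller neighborhood. By \eqref{Yplus} and the maximum principle near $0$ and $\infty$, the corresponding functions $Y_+$ converge uniformly on $\Hb$. Their real parts are thus positive on the extended imaginary axis for large $j$.

\subsection{Proof of Lemma \ref{lem:contract}}\label{app:contract}

For $a>0$ let $z=a/(s+a)$. This maps $\{|s+a|\ge a\}\cup\{\infty\}$, which contains $\Hb$, onto the closed unit disc, and $s^2/(s+a)=a(z+z^{-1}-2)$. We use only steps with $\kappa=ac$. Define the rational matrices
\[
\Phi(z)=c-\frac{E}{s+a}=\frac za\,G,\qquad
\Lambda(z)=\frac{\Phi(z)-\Phi(1/z)}{z-1/z}.
\]
Then $\Phi(0)=0$, $\Lambda(z)=\Lambda(1/z)$, and $\Lambda(e^{\ii\theta})=\im\Phi(e^{\ii\theta})/\sin\theta$. Call a load \emph{regular} if $\Phi$ is analytic on the closed disc and $\Lambda>0$ on the unit circle.

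\emph{Step 1: the given load is regular for large $a$.}
For large $a$ the poles of $F$ lie inside the circle $|s+a|=a$, and $F$ is bounded on these circles uniformly in $a$. Let $Q(s)=\im F(s)/\im s$, extended continuously to the real axis. At $z=e^{\ii\theta}$ we have $\im s=-a\sin\theta$, so
\[
\Lambda=c-a^{-1}\re F(s)+Q(s)\cos\theta .
\]
In the notation of Appendix~\ref{app:step}, $Q=-\mathsf C(sI-\mathsf A)^{-1}(\bar sI-\mathsf A)^{-1}\mathsf B$, which tends to zero as $s\to\infty$. This gives $\Lambda>0$ for $|s|\ge R$ and large $a$, with $R$ fixed. As $a\to\infty$, the arc of the circle with $|s|\le R$ approaches the imaginary axis, and $\cos\theta\to1$ on it. Since $c+Q(\ii\omega)=\re Y(\ii\omega)>0$, we obtain $\Lambda>0$ on this arc as well. Fix such an $a$.

\emph{Step 2: regular loads have regular successors.}
Let $\dd\sigma=(2/\pi)\sin^2\theta\,\dd\theta$, a probability measure on $[0,\pi]$. For a regular load, comparing the Taylor coefficients of $\Phi$ with the sine coefficients of $\im\Phi$ gives
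\begin{equation}\label{rep}
\Phi(z)=\int\frac{\Lambda(e^{\ii\theta})\,\dd\sigma}{z+z^{-1}-2\cos\theta},\qquad|z|<1 .
\end{equation}
Hence $\Phi/z\ge\frac14\int\Lambda\,\dd\sigma>0$ on $[-1,1]$. Moreover, $\im\Phi$ is definite at the nonreal points of the closed disc, by \eqref{rep} inside and by regularity on the circle. So $G=a\Phi/z$ is invertible on the closed disc, and \eqref{A1} holds.

With $c_+=Y_+(\infty)$, equation \eqref{step} becomes
\begin{equation}\label{phiplus}
\Phi_+=c_++c+(z+z^{-1}-2)\,c\,\Phi'(0)^{-1}c-c\,\Phi^{-1}c .
\end{equation}
This is analytic on the closed disc and vanishes at zero. Furthermore,
\begin{equation}\label{lamplus}
\Lambda_+(z)=c\,\Phi(z)^{-1}\Lambda(z)\,\Phi(1/z)^{-1}c ,
\end{equation}
which is positive on the circle, where $\Phi(1/z)=\Phi(z)^*$. Thus \eqref{rep} also holds for $\Phi_+$ and $\Lambda_+$. With $\varrho=2-2\cos\theta$ it yields
\begin{align*}
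Y_+(s)&=\frac{k_+}a+\frac{\Phi_+(1)-\Phi_+(z)}{1-z}\\
&=\frac{k_+}a+\int\Big(\frac s{s+a}+\frac{a\varrho}s\Big)^{-1}\frac{\Lambda_+\,\dd\sigma}{\varrho}.
\end{align*}
The second line shows that $\re Y_+>0$ at $s=\ii\omega\neq0$ and at infinity. The first gives $Y_+(0)=k_+/a+\Lambda_+(1)>0$. So $E_+$ is a regular load.

\emph{Step 3: convergence inside the disc.}
Iterate the step, and use congruences to keep $\Phi_j'(0)=I$. Specifically, after an initial congruence, let
\[
E_{j+1}=\alpha_j^{-1}c_j^{-1}(E_j)_+\,c_j^{-1}\alpha_j^{-1},
\]
with $\alpha_j>0$ determined by this normalization. Then \eqref{phiplus} reads
\begin{equation}\label{rec}
z\Phi_j^{-1}=I-\beta_jz+z^2I-z\,\alpha_j\Phi_{j+1}\alpha_j
\end{equation}
with real symmetric $\beta_j$. The function $\log\det(z\Phi_j^{-1})$ is analytic on the closed disc, with expansion
\[
-z\tr\beta_j-z^2\tr(\alpha_j^2-I+\beta_j^2/2)+O(z^3).
\]
For a real analytic function $v=\sum v_lz^l$ on the closed disc, $\int2\re v\,\dd\sigma=2v_0-v_2$. Put $I_j=\int\log\det\Lambda_j\,\dd\sigma$. Then \eqref{lamplus} gives the sum rule
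\[
I_{j+1}-I_j=\tr(\alpha_j^2-I-\log\alpha_j^2)+\tfrac12\tr\beta_j^2 .
\]
Both terms are nonnegative. By Jensen's inequality, $I_j\le\log\det\int\Lambda_j\,\dd\sigma=\log\det\Phi_j'(0)=0$. Hence $\alpha_j\to I$ and $\beta_j\to0$.

By \eqref{rec} and induction on the order, each Taylor coefficient of $\Phi_j$ converges to that of $zI$. Also $\|\Phi_j(z)\|\le|z|/(1-|z|)^2$ by \eqref{rep}. Therefore $\Phi_j\to zI$ locally uniformly in the open disc.

\emph{Step 4: convergence on a larger disc.}
Let $\tau_j=\Lambda_j^{-1}$. Inverting \eqref{lamplus} and using $\Phi(1/z)=\Phi(z)-(z-z^{-1})\Lambda(z)$, we get
\begin{equation}\label{tau}
\tau_{j+1}=\alpha_j\big[\Phi_j\tau_j\Phi_j+(z^{-1}-z)\Phi_j\big]\alpha_j .
\end{equation}
Choose $r<1$ such that $\tau_0$ has no poles in the annulus $r\le|z|\le1/r$. By \eqref{tau} and the symmetry $\tau_j(z)=\tau_j(1/z)$, no $\tau_j$ has poles there.

Let $e_j$ be the maximum of $\|\tau_j-I\|$ on $|z|=r$. Since $z^2+(z^{-1}-z)z=1$, Step 3 and \eqref{tau} give
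\[
e_{j+1}\le(r^2+o(1))e_j+o(1),
\]
so $e_j\to0$. By symmetry and the maximum principle, $\tau_j\to I$ uniformly on the annulus, and hence so does $\Lambda_j$. The identity $\Phi_j(z)=\Phi_j(1/z)+(z-z^{-1})\Lambda_j(z)$ now shows that $\Phi_j$ is analytic on $|z|\le1/r$ for large $j$, and that it tends to $zI$ on the boundary of this disc. Thus $\Phi_j/z\to I$ uniformly on $|z|\le1/r$.

\emph{Step 5: the static stiffness.}
Put $X_j=E_j(0)/a\ge0$, so that $c_j=\Phi_j(1)+X_j$. Evaluating \eqref{step} at $s=0$ gives
\begin{align*}
X_{j+1}&=\alpha_j^{-1}\big[\Phi_j(1)^{-1}-(\Phi_j(1)+X_j)^{-1}\big]\alpha_j^{-1}\\
&=I-(I+X_j)^{-1}+o(1).
\end{align*}
Hence $\xi=\limsup\|X_j\|$ is finite and satisfies $\xi\le\xi/(1+\xi)$. So $X_j\to0$ and $c_j\to I$. Consequently $F_j=a(c_j-\Phi_j/z)\to0$ uniformly on $|s+a|\ge ar$. By the maximum principle, the same holds for $(F_j-F_j(0))/s$. Discarding finitely many indices and applying the congruence with $c_j^{-1/2}$ completes the proof.

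\subsection{Proof of Lemma \ref{lem:local}}\label{app:local}

For small $(k,g)$, the function $G=b-k-sg$ is invertible in $\cB$, and $G(0)>0$. By \eqref{kplus} and \eqref{Yplus}, $k_+$ and $Y_+\in\cB$ depend analytically on the symmetric pair $(k,g)$ near the origin, where $Y_+=I$. So the step is admissible, and $(k,g)\mapsto(k',g')$ is analytic near the origin.

If $g=0$, then $E_+=(b-k)^{-1}((b+k)s+bk)$. Hence $g'=0$ and $k'=bk(b+k)^{-1}$, whose norm is at most $\|k\|$ for $k\ge0$.

If $k=0$, then $k'=0$. In this case $G^{-1}=b^{-1}+b^{-2}sg+O(\|g\|^2)$. To first order, the strictly proper part of $Y_+$ is therefore that of $(1+s/b)^2g$, which is $(I+\cS/b)^2g$. Normalization changes it only at second order.

Taylor's formula now gives \eqref{loc1}. The difference $k'(k,g)-k'(k,0)$ vanishes when $k=0$ or $g=0$. It is therefore $O(\|k\|\|g\|)$, which gives \eqref{loc2}.

\subsection{Proof of Lemma \ref{lem:cone}}\label{app:cone}

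The set $\cT$ is invariant under positive scaling and is closed, by a diagonal argument. By Lemma~\ref{lem:local}, it is invariant under $(b+\cS)^2$ for every $b>0$.

\emph{Step 1: $\cT$ contains a nonzero rational function.}
Since $\cS$ is invertible, we can fix $b$ so small that $\|(I+\cS/b)^{-2}\|\le1/3$. By \eqref{loc1}, near the origin this step satisfies
\[
2\|g\|\le\|g'\|\le C\|g\|
\]
for some constant $C$.

Take $(k_j,g_j)$ from Lemma~\ref{lem:contract} and put $\delta_j=\|k_j\|+\|g_j\|$. Then $\delta_j\to0$, and $g_j\ne0$ because $N>0$. For large $j$, start at $(k_j,g_j)$ and repeat the step until $\|g\|\ge\delta_j$ for the first time. The norms of the functions $g$ to which the step is applied sum to at most $2\delta_j$. By \eqref{loc2}, $\|k\|\le2\delta_j$ throughout, so Lemma~\ref{lem:local} applies at every stage. We reach a descendant $(\tilde k_j,\tilde g_j)$ with
\[
\epsilon_j:=\|\tilde g_j\|\in[\delta_j,C\delta_j],\qquad\|\tilde k_j\|\le2\epsilon_j .
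\]

Let $d_j$ and $\tilde d_j$ be the polynomials $d_E$ before and after this process. Both are monic of degree $N$. By Lemma~\ref{lem:step}.2, each step multiplies $d_E$ by $\det(I-\Gamma\,\cS g)$, which is $1+O(\|g\|)$ on $U$. Hence $\tilde d_j/d_j\to1$ uniformly on $U$. The roots of $d_j$ lie in $|s+a|\le ar$. Along a subsequence, $d_j$ and $\tilde d_j$ therefore converge to one monic polynomial without roots in $U$.

The matrix polynomials $\tilde d_j\tilde g_j/\epsilon_j$ have degree less than $N$ and are bounded on $\partial\Omega$, so a further subsequence converges. Thus $\tilde g_j/\epsilon_j\to\gamma$ in $\cB_0$, where $\gamma$ is rational and symmetric and $\|\gamma\|=1$. Condition \eqref{cone} holds, so $\gamma\in\cT$.

\emph{Step 2: isolating one mode.}
Choose a new $b>0$ such that:
\begin{itemize}
\item $-b$ is not a pole of $\gamma$;
\item distinct poles $\lambda$ of $\gamma$ have the same value of $|b+\lambda|$ only if they are conjugate;
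\item $\arg(b+\lambda)/\pi$ is irrational for each nonreal pole.
\end{itemize}
These conditions exclude only countably many $b$. Let $\lambda\in\Omega$ be a pole maximizing $|b+\lambda|$. Let $d$ be its order and $\Theta=\Theta^\top\ne0$ its leading Laurent coefficient.

The function $(b+\cS)^{2l}\gamma$ is the sum of the principal parts of $(b+s)^{2l}\gamma$. Divide it by $\binom{2l}{d-1}|b+\lambda|^{2l-d+1}$ and let $l\to\infty$. For nonreal $\lambda$, the quotient is
\[
\frac{u_l\Theta}{s-\lambda}+\frac{\overline{u_l\Theta}}{s-\bar\lambda}+o(1),\qquad
u_l=e^{\ii(2l-d+1)\arg(b+\lambda)} .
\]
Every point of the unit circle is a limit point of $(u_l)$. So $\cT$ contains $u\Theta/(s-\lambda)+\overline{u\Theta}/(s-\bar\lambda)$ for all $u\in\C$. For real $\lambda$, the quotient tends to $\pm\Theta/(s-\lambda)$ with a fixed sign, and $\cT$ contains the positive multiples of this limit.

Since $\Theta$ is symmetric and nonzero, $e^\top\Theta e\ne0$ for some real unit vector $e$. The operator $\cS$ multiplies the residue at a simple pole $\lambda$ by $\lambda\ne0$. The lemma follows.

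\subsection{Proof of Lemma \ref{lem:amplify}}\label{app:amplify}

Take a sequence as in \eqref{cone} and omit its index. All limits below are along this sequence. Apply the step with
\[
\kappa=I-(1-\sqrt\epsilon)\,ee^\top .
\]
We have $F=F(\infty)+\cS g$ with $F(\infty)=o(\sqrt\epsilon)$, while $\|\kappa^{-1}\|=\epsilon^{-1/2}$. Hence $\Gamma=(I-\kappa^{-1}F(\infty))^{-1}\kappa^{-1}$ satisfies
\[
\Gamma\kappa\to I,\qquad\kappa\Gamma\to I,\qquad\sqrt\epsilon\,\Gamma\to ee^\top .
\]
Since $\|\Gamma\,\cS g\|=O(\sqrt\epsilon)$, the function $G=\Gamma^{-1}-\cS g$ is invertible in $\cB$. Also $G(0)=\kappa-k>0$, so \eqref{A1} holds. The Neumann series gives
\[
\Delta=\Gamma(\cS g)\Gamma+O(\epsilon^{-3/2}\epsilon^2)\to\varphi\,ee^\top\quad\text{in }\cB_0 .
\]

Now use \eqref{Yplus} with $c=I$. Because $\|\kappa\|\le1$ and $\kappa e\to0$, all terms containing both $\kappa$ and $\Delta$ tend to zero. Thus $Y_+\to I+s\varphi\,ee^\top$ in $\cB$. By assumption, the limit has positive real part on the extended imaginary axis, so the step is eventually admissible. Finally, $\|G(0)^{-1}\|=O(\epsilon^{-1/2})$ and $k=o(\sqrt\epsilon)$, so \eqref{kplus} gives $k_+\to0$.

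\subsection{Proof of Lemma \ref{lem:target}}\label{app:target}

For real $\lambda$, put $q=s-\lambda$ and $u=1$. For nonreal $\lambda$, write $q=(s-\lambda)(s-\bar\lambda)=s^2+2q_1s+q_0$, where $q_0,q_1>0$, and put $u=s+q_1$. In both cases let
\[
Y=c\,\frac{(s+t)u}{q},\qquad c=\frac{q(0)}{t\,u(0)}>0,\qquad\varphi=\frac{Y-1}{s}.
\]
Since $Y(0)=1$, the function $\varphi$ is strictly proper with denominator $q$.

For nonreal $\lambda$ we have $\varphi\in\cF$ for every $t$. We choose $t>\max\{q_1,q_0/q_1\}$ so large that $-t\notin\overline\Omega$. For real $\lambda$ we have $\varphi=(|\lambda|/t-1)/(s-\lambda)$. We choose $t$ small or large, according to the sign in $\cF$, so that $\varphi\in\cF$ and $-t\notin\overline\Omega$. In both cases $-t$ is a simple zero of $E=sY$.

Let $v=q-su$. It equals $|\lambda|$ in the real case and $q_1s+q_0$ in the nonreal case. For $\kappa=tc$ we find $G=c(s+t)v/q$, which satisfies \eqref{A1}. Moreover $ms^2+E_+=cs(s+t)u/v$, so $m>0$ and, respectively,
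\[
Y_+=\frac{ct}{|\lambda|}\quad\text{or}\quad
Y_+=c\,\frac{(t+q_1-q_0/q_1)s+tq_1}{q_1s+q_0}.
\]
All coefficients are positive, so $\re Y_+>0$ on the extended imaginary axis. Finally,
\[
\frac1Y=\frac{s}{c(s+t)}+\frac1{ms+Y_+}
\]
has positive real part on the imaginary axis, and $Y(\infty)=c>0$. Hence $E$ is a load and the step is admissible.

\subsection{Proof of Proposition \ref{pro:unbounded}}\label{app:unbounded}

Let $\mathcal W_\nu$ be the set of functions $1/E_1$ of scalar chains with at most $\nu$ masses. We claim that every locally uniform limit $w$ in $\C^+$ of functions $w_j\in\mathcal W_\nu$ has the form $w=\rho+V$, where:
\begin{itemize}
\item $\rho$ is a finite, possibly empty, sum of terms $1/(cs+k)$ with $c,k\ge0$ and $c+k>0$;
\item $\re(sV)\ge0$ in $\C^+$, and $V(s)=O(s^{-2})$ as $s\to+\infty$.
\end{itemize}

We use induction on $\nu$. By \eqref{cf}, with $j$ now indexing the sequence,
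\[
w_j=\frac{1}{c_js+k_j}+V_j ,
\]
where $V_j=0$ or $V_j=(m_js^2+1/\tilde w_j)^{-1}$ with $\tilde w_j\in\mathcal W_{\nu-1}$. Both summands are nonnegative at $s=1$, so $c_j+k_j$ is bounded away from zero. Along a subsequence, the first summand tends to zero or to a term of the allowed form. Then $V_j$ has a limit $V$, and $\re(sV)\ge0$.

If $V_j=0$ infinitely often, the claim holds. If $\limsup m_j>0$, it follows from $0\le V_j(s)\le1/(m_js^2)$ for $s>0$. If $m_j\to0$, then $\tilde w_j=V_j/(1-m_js^2V_j)\to V$, and the induction hypothesis applies to $V$. This proves the claim.

For the given system, $W^{-1}=s^2+E_\eta$ with
\[
E_\eta=(1+\eta)s+2-\frac{s^2}{s^2+(1+\eta)s+1}.
\]
Suppose that the number of masses stays bounded along some sequence $\eta\to0$. Then the claim applies to
\[
w=\frac1{E_0}=\frac{s^2+s+1}{(s+1)(s^2+s+2)} .
\]
Since $sw\to1$ at infinity, the sum $\rho$ is not empty and all its terms have $c>0$. Hence $\im\rho(\ii)<0$. The function $V=w-\rho$ is analytic at $\ii$, and $\re(sV)\ge0$ gives $\im V(\ii)\le0$. Thus $\im w(\ii)<0$. But $w(\ii)=1/2$, a contradiction.

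\subsection{Proof of Theorem \ref{thm:mm}}\label{app:mm}

\emph{Step 1: a Stieltjes representation.}
For $\chi\notin[-4/h^2,0]$, let $z(\chi)$ be the solution of $z+z^{-1}-2=h^2\chi$ in the open unit disc. Define
\[
f(\chi)=B^\top\Big(\chi M+K+\frac{1-z(\chi)}h\,(D-hK)\Big)^{-1}B .
\]
If $\re s\ge0$ and $s\ne0$, then $z(\zeta(s)^2)=1/(1+hs)$, and so
\begin{equation}\label{Wf}
(1+hs)W(s)=f(\zeta(s)^2).
\end{equation}

If $\im\chi>0$, then $\im z<0$, and \eqref{h} gives $\im f<0$. If $\chi>0$, then $0<z<1$, and the matrix being inverted is positive definite. Also, $f$ is analytic at infinity and vanishes there. By the Herglotz representation,
\[
f(\chi)=\int\frac{\dd\mu(\lambda)}{\chi+\lambda},
\]
where $\mu$ is a real symmetric positive semidefinite matrix measure with compact support in $[0,\infty)$. On the upper side of $(-4/h^2,0)$ we still have $\im z<0$, and hence $\im f<0$. By Stieltjes inversion, $\mu$ has a positive definite density on $(0,4/h^2)$.

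\emph{Step 2: interpolation.}
Put $\chi_i=\zeta(s_i)^2\notin(-\infty,0]$ and $w(\lambda)=\prod_i(\lambda+\chi_i)$. This polynomial is real and positive on $[0,\infty)$. Give the $\R^p$-valued polynomials of degree less than $\nu$ the inner product defined by $\dd\mu/w$. Let $J$ be the compression to this space of multiplication by $\lambda$, and let $\iota$ embed $\R^p$ as the constants. By Step 1, the inner product is definite and $J>0$.

Since $J^l\iota=\lambda^l\iota$ for $l<\nu$, we have
\[
\iota^*J^l\iota=\int\lambda^l\,\frac{\dd\mu}{w},\qquad0\le l\le2\nu-1 .
\]
Put $\widehat B=w(J)^{1/2}\iota$. Then $\widehat B^*\phi(J)\widehat B=\int\phi\,\dd\mu$ whenever $w\phi$ is a polynomial of degree less than $2\nu$. This covers $\phi=(\lambda+\chi_i)^{-l}$ for $l$ from one up to the multiplicity of $\chi_i$. So $\widehat f(\chi)=\widehat B^*(\chi+J)^{-1}\widehat B$ interpolates $f$ at the $\chi_i$, with multiplicities. By \eqref{Wf}, statement 1) holds for
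\[
\widehat W(s)=\frac{\widehat f(\zeta(s)^2)}{1+hs}=\widehat B^*\big(s^2+(1+hs)J\big)^{-1}\widehat B .
\]

\emph{Step 3: chain form.}
This is the classical block Lanczos form of the Stieltjes construction. The map $[\widehat B,J\widehat B,\dots,J^{\nu-1}\widehat B]$ is invertible. In an orthonormal basis adapted to its block columns, $J$ is block tridiagonal with invertible off-diagonal blocks. The only nonzero block of $\widehat B$ is an invertible first block $B_1$. Block Cholesky factorization gives
\[
\xi^\top J\xi=\sum_{j<\nu}\|R_j\xi_j+N_j\xi_{j+1}\|^2+\|R_\nu\xi_\nu\|^2
\]
with invertible $R_j$ and $N_j$. Substitute $\xi_j=T_jx_j$, where $T_1=B_1^{-\top}$ and $N_jT_{j+1}=-R_jT_j$. The result is a chain with transfer function $\widehat W$ and
\[
m_j=T_j^\top T_j,\qquad k_j=T_j^\top R_j^\top R_jT_j,\qquad c_j=hk_j .
\]

\emph{Step 4: the error bound.}
The function
\[
Z(\zeta)=\zeta f(\zeta^2)=\int\frac{\dd\mu(\lambda)}{\zeta+\lambda/\zeta}
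\]
has positive definite real part in $\C^+$, and so does $\widehat Z(\zeta)=\zeta\widehat f(\zeta^2)$. Fix $\zeta_0=\zeta(s)$, and let $R=\re Z(\zeta_0)$ and $X=\im Z(\zeta_0)$. Define
\[
H=R^{-1/2}(Z-\ii X)R^{-1/2},\qquad\Psi=I-2(I+H)^{-1}.
\]
Define $\widehat H$ and $\widehat\Psi$ from $\widehat Z$ with the same $R$ and $X$.

Both $\Psi$ and $\widehat\Psi$ are analytic and contractive in $\C^+$, and $\Psi(\zeta_0)=0$. Their difference is bounded by $2$ and vanishes at the $\zeta(s_i)$, with multiplicities. Dividing by the corresponding Blaschke product gives $\|\widehat\Psi(\zeta_0)\|\le2\beta(s)$. At $\zeta_0$,
\[
\widehat Z-Z=2R^{1/2}\,\widehat\Psi(I-\widehat\Psi)^{-1}R^{1/2},\qquad\|R\|\le\|Z\| .
\]
Since $Z(\zeta_0)$ and $\widehat Z(\zeta_0)$ are the same nonzero scalar multiple of $W(s)$ and $\widehat W(s)$, this proves \eqref{err}.

\begin{thebibliography}{99}

\bibitem{BaiSu}
Z.~Bai and Y.~Su, ``Dimension reduction of large-scale second-order dynamical systems via a second-order Arnoldi method,'' \emph{SIAM J. Sci. Comput.}, vol.~26, pp. 1692--1709, 2005.

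\bibitem{DRV}
I.~Dorschky, T.~Reis, and M.~Voigt, ``Balanced truncation model reduction for symmetric second order systems -- a passivity-based approach,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~42, 2021, arXiv:2006.09170.

\bibitem{CI}
X.~Cheng and T.~C. Ionescu, ``Time-domain moment matching for second-order systems [extended version],'' arXiv:2305.01254.

\bibitem{Astolfi}
A.~Astolfi, ``Model reduction by moment matching for linear and nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~55, pp. 2321--2336, 2010.

\bibitem{Stieltjes}
T.-J. Stieltjes, ``Recherches sur les fractions continues,'' \emph{Ann. Fac. Sci. Toulouse}, vol.~8, pp. J1--J122, 1894.

\bibitem{GK}
F.~R. Gantmacher and M.~G. Krein, \emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}. AMS Chelsea, 2002.

\bibitem{Veselic}
K.~Veseli\'c, ``On linear vibrational systems with one dimensional damping,'' \emph{Appl. Anal.}, vol.~29, pp. 1--18, 1988.

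\bibitem{RamElhay}
Y.~M. Ram and S.~Elhay, ``An inverse eigenvalue problem for the symmetric tridiagonal quadratic pencil with application to damped oscillatory systems,'' \emph{SIAM J. Appl. Math.}, vol.~56, pp. 232--244, 1996.

\bibitem{Gladwell}
G.~M.~L. Gladwell, ``On the reconstruction of a damped vibrating system from two complex spectra, part 1: Theory,'' \emph{J. Sound Vib.}, vol.~240, pp. 203--217, 2001.

\bibitem{BDZ}
L.~Borcea, V.~Druskin, and J.~Zimmerling, ``A reduced order model approach to inverse scattering in lossy layered media,'' \emph{J. Sci. Comput.}, vol.~89, 2021, arXiv:2012.00861.

\bibitem{ZDGCR}
J.~Zimmerling, V.~Druskin, M.~Guddati, E.~Cherkaev, and R.~Remis, ``Solving inverse scattering problems via reduced-order model embedding procedures,'' arXiv:2306.08465, 2023.

\bibitem{BottDuffin}
R.~Bott and R.~J. Duffin, ``Impedance synthesis without use of transformers,'' \emph{J. Appl. Phys.}, vol.~20, p. 816, 1949.

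\bibitem{Smith}
M.~C. Smith, ``Synthesis of mechanical networks: The inerter,'' \emph{IEEE Trans. Autom. Control}, vol.~47, pp. 1648--1662, 2002.

\bibitem{Hughes}
T.~H. Hughes, ``Why RLC realizations of certain impedances need many more energy storage elements than expected,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017, arXiv:1611.06258.

\bibitem{GG}
A.~Gondolo and F.~Guevara Vasquez, ``Characterization and synthesis of Rayleigh damped elastodynamic networks,'' arXiv:1305.4961, 2013.

\bibitem{LP}
A.~Lanzon and I.~R. Petersen, ``Stability robustness of a feedback interconnection of systems with negative imaginary frequency response,'' \emph{IEEE Trans. Autom. Control}, vol.~53, pp. 1042--1046, 2008.

\bibitem{KS}
R.~Killip and B.~Simon, ``Sum rules for Jacobi matrices and their applications to spectral theory,'' \emph{Ann. of Math.}, vol.~158, pp. 253--321, 2003.

\bibitem{DKS}
D.~Damanik, R.~Killip, and B.~Simon, ``Perturbations of orthogonal polynomials with periodic recursion coefficients,'' \emph{Ann. of Math.}, vol.~171, pp. 1931--2010, 2010.

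\bibitem{Geronimo}
J.~S. Geronimo, ``Scattering theory and matrix orthogonal polynomials on the real line,'' \emph{Circuits Systems Signal Process.}, vol.~1, pp. 471--495, 1982.

\bibitem{Kozhan}
R.~Kozhan, ``Jost asymptotics for matrix orthogonal polynomials on the real line,'' \emph{Constr. Approx.}, vol.~36, pp. 267--309, 2012.

\bibitem{PGB}
I.~Pontes Duff, P.~Goyal, and P.~Benner, ``Data-driven identification of Rayleigh-damped second-order systems,'' arXiv:1910.00838, 2019.

\bibitem{GM}
G.~H. Golub and G.~Meurant, \emph{Matrices, Moments and Quadrature with Applications}. Princeton Univ. Press, 2010.

\bibitem{BBL}
B.~Beckermann, J.~Bisch, and R.~Luce, ``On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices,'' \emph{Numer. Algorithms}, vol.~91, pp. 109--144, 2022.

\end{thebibliography}

\end{document}
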